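# Hubs in Two-Sided Nearest Neighbors: Exact worst-case risk and a balanced procedure for matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided nearest neighbors (TS-NN) estimates a matrix entry by averaging over similar rows and similar columns at once. It has been reported to attain the oracle rate for Hölder non-linear factor models. We ask what the second side contributes, and show that in the worst case it does not improve the exponent at all. For an $n\times n$ matrix with $d$-dimensional latent factors and smoothness $\lambda$, we prove the following. (1) With the best radii, the worst-case mean squared error of TS-NN has exact order $(\log n/n)^{\lambda/(2\lambda+d)}$, which is polynomially slower than one-sided NN. (2) If arbitrary real thresholds are allowed, the best exponent is obtained by switching one side off. (3) A single Hölder function defeats all radii, even radii chosen with knowledge of the truth. These results hold with Gaussian noise and no missing entries, and they disprove the reported guarantee. The cause is a small set of hub rows and hub columns that dominate the neighborhoods of many others. (4) Doubly stochastic weights on the same neighbor graphs remove the effect. The resulting procedure selects its own radii, tolerates entries missing not at random, and attains the oracle rate when $d>3\lambda$.

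## 1 Introduction

Non-linear factor models are a standard description of ratings and panel data. The unknown matrix $\Theta\in\mathbb R^{n\times m}$ has entries $\theta_{i,j}=f(u_i,v_j)$, and we observe
$$
X_{i,j}=\begin{cases}\theta_{i,j}+\epsilon_{i,j}&\text{if }A_{i,j}=1,\\ *&\text{if }A_{i,j}=0.\end{cases}
$$
Neither the function $f$ nor the factors $u_i\in\mathbb R^{d_1}$, $v_j\in\mathbb R^{d_2}$ are known. If $f$ is $\lambda$-Hölder, the natural benchmark for the mean squared error (MSE) is the *oracle rate* $(nm)^{-2\lambda/(2\lambda+d_1+d_2)}$ of regression with known factors.

Least squares over block matrices is rate-optimal in related graphon models, but it takes exponential time (Gao et al., 2015, 2016). For $n=m$ and $d_1=d_2=d$, singular value thresholding attains $n^{-2\lambda/(2\lambda+d)}$ (Xu, 2018), which is the standard polynomial-time benchmark (Luo and Gao, 2023). The guarantees for averaging over similar rows are no faster (Zhang et al., 2017; Li et al., 2020; Dwivedi et al., 2022a; Sadhukhan et al., 2025). Faster neighbor methods use extra structure on $f$ (Dwivedi et al., 2022b) or observed column factors (Yu, 2022).

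The exception is the work of Sadhukhan, Paul and Dwivedi (2024), hereafter SPD. They state that TS-NN with radii $\eta_1,\eta_2$ has average squared bias of order $\eta_1^2+\eta_2^2$, up to the error in estimating distances, and they deduce the oracle rate. Their bound for a single entry has much worse powers of the radii, and they remark that this loss disappears on averaging. For one-sided NN the average bias bound is immediate, because the average over a row is exactly the distance that defines the neighbors. We ask whether it survives when both sides are smoothed.

The answer depends on how often a row is *used* as a neighbor. This quantity is central to Stone's (1977) consistency theorem. It can be very uneven in high dimension, which is known as hubness (Radovanović et al., 2010), and NN rules can be inconsistent in infinite dimension (Cérou and Guyader, 2006). Here the latent dimension is fixed. However, neighbors are chosen in the $L_2$ geometry of the functions $f(u,\cdot)$, and this geometry can have hubs even when $d=1$.

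Doubly stochastic scaling (Sinkhorn and Knopp, 1967) has been used for image filters (Milanfar, 2013), against hubs in retrieval (Huang et al., 2019), and for kernels under heteroskedastic noise (Landa et al., 2021). We borrow this device for our repair.

**Our contributions.** We determine the worst-case risk of TS-NN. To our knowledge, no matching upper and lower bounds were known for it. The risk contains a term that is absent from the bound of SPD, namely the smaller of their two single-entry bias terms. We then prove an oracle inequality for a balanced version of the algorithm. For $n=m$, $d_1=d_2=d$ and $s=d/\lambda$, the MSE is $n^{-\alpha+o(1)}$ with the following exponents.

| Procedure | $\alpha$ | $\lambda=1,\ d=4$ |
|---|---|---|
| Oracle rate, reported for TS-NN | $2/(1+s)$ | $2/5$ |
| TS-NN, radii of SPD ($s>3$) | $4/((1+s)(2+s))$ | $2/15$ |
| TS-NN, best radii | $1/(2+s)$ | $1/6$ |
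| TS-NN, best real thresholds; also one-sided NN | $\min\{1/2,\,2/(2+s)\}$ | $1/3$ |
| Balanced TS-NN (upper bound) | $\min\{1/2,\,2/(1+s)\}$ | $2/5$ |

**Organization.** Section 2 gives the model and Section 3 the two algorithms. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

**Notations.** The index $k=1$ refers to rows and $k=2$ to columns. We put $s_k=d_k/\lambda\ge1$, $\ell=\log(nm)$ and $x_+=\max(x,0)$. Latent spaces carry the sup norm, and $|S|$ denotes cardinality or Lebesgue measure. Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed model parameters, but not on $n$, $m$, $f$ or the tuning. All statements concern large $n,m$ with $\log n\asymp\log m$. The *square case* means $n=m$ and $d_1=d_2=d$, and there we drop subscripts that agree.

## 2 Problem set-up

**Assumption 1 (Non-linear factor model).** The factors $u_i$ and $v_j$ are independent and uniform on $[0,1]^{d_1}$ and $[0,1]^{d_2}$. The function $f$ lies in the class $\mathcal F$ defined by $|f|\le M$ and $|f(x)-f(x')|\le L\|x-x'\|^\lambda$, where $\lambda\in(0,1]$.

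**Assumption 2 (Sub-gaussian noise, MNAR missingness).** The $\epsilon_{i,j}$ are independent of each other and of everything else. They have mean zero, variance $\sigma^2>0$ and uniformly bounded sub-gaussian norms. Given the factors, the $A_{i,j}$ are independent $\mathrm{Ber}(p_{i,j})$ variables. The $p_{i,j}$ are unknown, may depend on the factors, and are at least a constant $p>0$.

Our positive result holds under Assumptions 1 and 2. The negative results hold in the following benign special case.

**Assumption 3 (Complete Gaussian data).** All entries are observed, and the noise is i.i.d. $N(0,\sigma^2)$, independent of the factors.

The loss is $\mathrm{MSE}=(nm)^{-1}\sum_{i,j}(\widehat\theta_{i,j}-\theta_{i,j})^2$. We write
$$
D_1^2(u,u')=\int (f(u,v)-f(u',v))^2\,dv,\qquad 
\Delta_1=\sigma^2\sqrt{\frac{12\log n}{m}},\qquad \Delta_2=\sigma^2\sqrt{\frac{12\log m}{n}},
$$
and define $D_2$ symmetrically. The number $\Delta_k$ is the scale of the error in estimating $D_k^2$.

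## 3 Algorithm

### 3.1 Two-sided nearest neighbors

The row distances are estimated by
$$
\widehat D_1^2(i,i')=\frac{\sum_jA_{i,j}A_{i',j}(X_{i,j}-X_{i',j})^2}{\sum_jA_{i,j}A_{i',j}}-2\sigma^2,\tag{1}
$$
with $0/0=0$, and the column distances likewise. For thresholds $t=(t_1,t_2)$, let
$$
\mathcal N_1(i)=\{i\}\cup\{i':\widehat D_1^2(i,i')\le t_1\},\qquad \mathcal N_2(j)=\{j\}\cup\{j':\widehat D_2^2(j,j')\le t_2\}.
$$
TS-NN($t$) estimates $\theta_{i,j}$ by the mean of the observed entries in $\mathcal N_1(i)\times\mathcal N_2(j)$.

SPD define the algorithm with *radii*, that is, $t_k=\eta_k^2\ge0$. Their implementation uses percentiles of the distances, which may correspond to $t_k<0$, so we allow all real thresholds. Taking $t_2<-2\sigma^2$ gives one-sided NN.

Under Assumption 3 we treat two versions. The *in-sample* version is the one just described. The *split* version builds the neighborhoods from $X$ and averages $\Theta+\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$. Results apply to both unless we say otherwise. The worst-case risk is
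$$R(t)=\sup_{f\in\mathcal F}\mathbb E\,\mathrm{MSE}.$$

### 3.2 Balanced two-sided nearest neighbors

Let $G$ be a symmetric $0/1$ matrix with unit diagonal. A *balancing* of $G$ is a matrix $P_{i,i'}=e^{y_i+y_{i'}}G_{i,i'}$ whose row sums all lie in $[1/2,2]$. Lemma 7 computes one in $O(n^2\log n)$ operations.

Split the rows into two halves, and the columns too. For each of the four blocks $I\times J$, proceed as follows.

1. Compute (1) for the rows in $I$ from the block $I\times J^c$. Compute the distances for the columns in $J$ from $I^c\times J$.
2. For each $t\in\{2^{-q}:q=0,\dots,\lfloor\log_2(nm)\rfloor\}$, compute balancings $P_t$ and $Q_t$ of the row and column neighbor graphs at threshold $t$.
3. Choose $(t_1,t_2)$ to minimize $t_1+t_2+\|P_{t_1}\|_F^2\|Q_{t_2}\|_F^2/(nm)$. Call the chosen matrices $P$ and $Q$.
4. For $(i,j)\in I\times J$, return
$$
\widehat\theta_{i,j}=\frac{\sum_{i'\in I,j'\in J}P_{i,i'}Q_{j,j'}A_{i',j'}X_{i',j'}}{\sum_{i'\in I,j'\in J}P_{i,i'}Q_{j,j'}A_{i',j'}}.
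$$

The only model parameter used is $\sigma^2$.

## 4 Theoretical guarantees

### 4.1 The risk at given radii

**Theorem 1.** *Under Assumptions 1 and 3 there is a constant $C_0$ with the following property. For $C_0\Delta_k\le t_k\le1$, put $\nu_1=1+nt_1^{s_1/2}$, $\nu_2=1+mt_2^{s_2/2}$ and*
$$
\mathbb B(t)=t_1+t_2+\min\left\{t_1^{2/(2+s_2)},\ t_2^{2/(2+s_1)}\right\}.
$$
*The split version satisfies*
$$R(t)\asymp \mathbb B(t)+\frac1{\nu_1\nu_2}.$$
*The in-sample version satisfies the same lower bound, and $R(t)\lesssim\mathbb B(t)+\ell^2/\max(\nu_1,\nu_2)$.*

The proof is in Appendix A. Substituting the radii recommended by SPD gives the following.

**Corollary 1.** *In the square case with $s>3$, the choice $t_1=t_2\asymp n^{-2/(1+s)}$ has $R(t)\asymp n^{-4/((1+s)(2+s))}$.*

The last term of $\mathbb B$ arises as follows. Place a constant fraction of the rows, the *leaves*, in nearly orthogonal directions at distance $r$ from a small group of *hub* rows. Most pairs of leaves are then $\sqrt2\,r$ apart. At a radius between $r$ and $\sqrt2\,r$, a leaf sees little except the hub. Arrange the columns in the same way.

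Now raise $f$ by $H$ where hub rows meet hub columns. Hölder continuity permits hubs of measure about $H^s$. Squared distances then change by only about $H^{2+s}$, so we may take $H^{2+s}\asymp r^2$. The raised block is a vanishing fraction of the matrix, yet TS-NN copies its height into a constant fraction of the estimates.

**Remark 1 (The bound of SPD).** Theorem 1 is incompatible with the MSE bounds in Section 4.1 of SPD. The gap is in their treatment of the term $\mathbb B_1$ in Appendices A and C. There, a sum $\sum_i\sum_{i'\in\mathcal N_1(i)}F(i')$ is regrouped as $\sum_i|\mathcal N_1(i)|F(i)$, which requires a symmetric neighbor relation. Then $|\mathcal N_1(i)|$ is bounded by a sub-sampling cap, but sub-sampling destroys the symmetry.

Uniform sub-sampling, done independently for rows and columns, cannot help. The conditional mean of the sub-sampled estimate is the original estimate, so by Jensen's inequality its risk is at least as large.

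### 4.2 The risk under the best tuning

Theorem 1 leaves open that smaller thresholds do better, since noise then thins the neighborhoods at random. The next result covers all thresholds.

**Theorem 2.** *Under Assumptions 1 and 3, in the square case,*
$$
\text{(a)}\ \ \inf_{t\in[0,\infty)^2}R(t)\asymp\Big(\frac{\log n}{n}\Big)^{\frac1{2+s}},\qquad\quad
\text{(b)}\ \ \inf_{t\in\mathbb R^2}R(t)=n^{-\min\{\frac12,\frac2{2+s}\}+o(1)}.
$$
*The rate in (b) is attained by one-sided NN.*

The proof is in Appendix B. In Theorem 2 the unfavorable function depends on $n$ and $t$, so one might hope to escape it by cross-validation. For radii this is impossible.

**Theorem 3.** *Under Assumptions 1 and 3, in the square case, there are a constant $C$ and a function $f_\star\in\mathcal F$, neither depending on $n$, such that with probability tending to one,*
$$
\inf_{t\in[0,\infty)^2}\mathrm{MSE}\big(\text{TS-NN}(t)\big)\ \ge\ n^{-1/(2+s)}(\log n)^{-C}.
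$$

The proof is in Appendix C. The infimum is inside the probability, so it covers every rule for choosing radii. For all $d$ and $\lambda$, one-sided NN beats every such rule on $f_\star$ by a power of $n$.

### 4.3 The risk after balancing

Let $\mathcal C_k(t)$ be the least number of sets of squared $D_k$-diameter at most $t$ that cover $[0,1]^{d_k}$.

**Theorem 4.** *Under Assumptions 1 and 2, balanced TS-NN satisfies*
$$
\mathbb E\,\mathrm{MSE}\lesssim\inf_{t_1,t_2>0}\Big\{t_1+t_2+\frac{(\mathcal C_1(t_1)\wedge n)(\mathcal C_2(t_2)\wedge m)}{nm}\Big\}+\Delta_1+\Delta_2,
$$
*with a constant that does not depend on $\lambda,L,d_1,d_2$. In particular,*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathrm{MSE}\lesssim(nm)^{-\frac{2\lambda}{2\lambda+d_1+d_2}}+\Delta_1+\Delta_2 .
$$

The proof is in Appendix D. In the square case this is the oracle rate whenever $d>3\lambda$. For $d>2\lambda$ it is polynomially faster than the worst-case risk of TS-NN at any thresholds, and than the rate of singular value thresholding.

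Balancing limits the total weight that any row receives, which controls the bias. It could in principle concentrate the weights and inflate the variance. Lemma 7 rules this out for every graph.

## 5 Discussion

With uniform weights, the second side of TS-NN allows a small block of the matrix to influence a large one, and this cancels the gain in variance. Balanced weights recover that gain. Our lower bounds concern the worst case over $\mathcal F$, so they do not conflict with the favorable experiments of SPD.

Some questions remain. Theorems 2 and 3 are proved only in the square case. Theorem 4 retains the terms $\Delta_k$, so it does not give the oracle rate for $d\le3\lambda$. Finally, doubly robust NN also averages over a product of neighborhoods, and it would be useful to know its worst-case risk over $\mathcal F$.

## Appendix A. Proof of Theorem 1

Assumptions 1 and 3 hold throughout Appendices A–C. We state facts for rows and also use their column analogues. Several lemmas are stated for general thresholds, for use in Appendices B and C. We write $X_i,\theta_i,\epsilon_i$ for the $i$th rows.

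### A.1 Distance concentration

Let $Z_{i,i'}=m^{-1}\|\epsilon_i-\epsilon_{i'}\|_2^2-2\sigma^2$. These variables are independent of the factors.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-(nm)^{-10}$ on which the following hold. For all $i\ne i'$, with $D=D_1(u_i,u_{i'})$,*
$$
m^{-1}\|\theta_i-\theta_{i'}\|_2^2=D^2+o(D^2+\Delta_1),\quad 
\widehat D_1^2(i,i')=D^2+Z_{i,i'}+o(D^2+\Delta_1),\quad |Z_{i,i'}|\le C_1\Delta_1,\tag{2}
$$
*uniformly in $f,i,i'$. For all nonempty $I\subset[n]$ and $J\subset[m]$, the means of $\epsilon$ and $\epsilon'$ over $I\times J$ have absolute value at most*
$$C\sqrt{\ell/\min(|I|,|J|)}.\tag{3}$$

*Proof.* Given $u_i,u_{i'}$, the variables $(\theta_{i,j}-\theta_{i',j})^2$ are i.i.d. and bounded, with mean $D^2$ and variance $O(D^2)$. By Bernstein's inequality, their average is within $C(D\sqrt{\ell/m}+\ell/m)$ of $D^2$. The Gaussian cross term $2m^{-1}\langle\theta_i-\theta_{i'},\epsilon_i-\epsilon_{i'}\rangle$ then obeys the same bound. This bound is $O(\sqrt{\Delta_1})(D^2+\Delta_1)$. A chi-square tail bound controls $Z_{i,i'}$, and a union bound over pairs gives (2).

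There are at most $(nm)^{a+b}$ rectangles of size $a\times b$, and each mean has variance $\sigma^2/(ab)$. A union bound gives (3). ∎

Set $C_0=20(C_1+1)$ and $\bar t_k=\max(t_k,C_0\Delta_k)$. On $\mathcal E$, (2) gives
$$
i'\in\mathcal N_1(i)\Rightarrow D^2\le1.1\,\bar t_1,\qquad\quad 
\big(t_1\ge C_0\Delta_1,\ D^2\le0.9\,t_1\big)\Rightarrow i'\in\mathcal N_1(i).\tag{4}
$$

For smaller thresholds we need the lower tail of $Z$. In the square case, call row $i$ *typical* if $|\|\epsilon_i\|_2^2-n\sigma^2|\le\sqrt n(\log n)^{1/4}$. This fails with probability at most $e^{-c\sqrt{\log n}}$.

**Lemma 2.** *In the square case, condition on $u_i$ and on a typical $\epsilon_i$. For a set $S$ and a real number $z$, the count*
$$\#\{i'\ne i:\ u_{i'}\in S,\ Z_{i,i'}\le-z\Delta\}$$
*is binomial with mean $|S|\,n^{1-z_+^2+o(1)}$, uniformly for bounded $z$.*

*Proof.* Take $\sigma=1$ and rotate $\epsilon_i$ onto the constant direction. Then $nZ_{i,i'}$ has the law of
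$$
(\|\epsilon_i\|_2^2-n)+\sum_{j}(\xi_j^2-1-2\xi_j)+2\Big(1-\frac{\|\epsilon_i\|_2}{\sqrt n}\Big)\sum_j\xi_j ,
$$
with $\xi_j$ i.i.d. standard normal. Outside an event of probability $e^{-\sqrt n}$, the first and third terms are $o(n\Delta)$.

The middle summands are i.i.d. and centered, with variance $6$ and a finite moment generating function near zero. For fixed $z>0$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) says that their sum is at most $-z\sqrt{12n\log n}$ with probability $n^{-z^2+o(1)}$. Monotonicity in $z$ and continuity of $z_+^2$ give the case $z\le0$ and the uniformity. Finally, the pairs $(u_{i'},\epsilon_{i'})$ are i.i.d. with independent components. ∎

### A.2 The upper bound

The complement of $\mathcal E$ contributes $O((nm)^{-4})$ to the risk, by Cauchy–Schwarz. Let $P$ and $Q$ be the row-stochastic matrices that average over row and column neighbors. The bias is
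$$\Theta-P\Theta Q^\top=(\Theta-P\Theta)+P(\Theta-\Theta Q^\top).$$
By (2), (4) and convexity, each row of the first term has mean square $O(t_1)$.

For the second term we use an interpolation bound from Dwivedi et al. (2022a) and SPD. A bounded Hölder function $g$ on $[0,1]^{d_1}$ satisfies $|g|\ge\|g\|_\infty/2$ on a set of measure at least $c\|g\|_\infty^{s_1}$. Hence $\|g\|_\infty^{2+s_1}\lesssim\|g\|_2^2$. Apply this to the difference of two neighboring columns. Every entry of $\Theta-\Theta Q^\top$ then has square $O(t_2^{2/(2+s_1)})$, and multiplication by $P$ preserves this bound. Exchanging rows and columns shows that the mean squared bias is $O(\mathbb B(t))$.

By (4), $\mathcal N_1(i)$ contains every $i'$ with $L^2\|u_i-u_{i'}\|^{2\lambda}\le0.9t_1$. Given $u_i$, the number of such rows is $1+\mathrm{Bin}(n-1,\pi)$ with $\pi\gtrsim t_1^{s_1/2}$. Its reciprocal has mean at most $\min\{1,1/(n\pi)\}\lesssim1/\nu_1$. The corresponding column count is independent of it. So the noise contributes $O(1/(\nu_1\nu_2))$ in the split version.

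For the in-sample version, we claim that with probability $1-O((nm)^{-5})$, for all $i,j$,
$$|(P\epsilon)_{i,j}|\le C\ell\,\big(|\mathcal N_1(i)|^{-1/2}+m^{-1/2}\big).\tag{5}$$
Condition on the factors and on $X_i$. A row $i'\ne i$ is selected exactly when $\epsilon_{i'}$ lies in a ball centered at $\mu_{i'}=X_i-\theta_{i'}$. Outside an event of probability $O((nm)^{-8})$, every selected ball has Gaussian measure at least $(nm)^{-10}$, and $\|\mu_{i'}\|_\infty/\|\mu_{i'}\|_2\le C\sqrt{\ell/m}$ for all $i'$.

Now condition also on $\mathcal N_1(i)$. The selected vectors $\epsilon_{i'}$ are independent Gaussians restricted to their balls. Each unit linear functional of such a vector has tail at most $2(nm)^{10}e^{-y^2/(2\sigma^2)}$, and hence sub-gaussian norm $O(\sqrt\ell)$. By rotational symmetry, the mean of $\epsilon_{i'}$ is parallel to $\mu_{i'}$. Its length is $O(\sqrt\ell)$, so its coordinates are $O(\ell/\sqrt m)$. Hoeffding's inequality gives (5), with the term $i'=i$ bounded by (3).

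Multiplication by $Q^\top$ preserves (5). The noise therefore contributes $O(\ell^2/\nu_1+\ell^2/m)$, and $\ell^2/m\lesssim t_1$. By symmetry we may use $\nu_2$ instead. This proves both upper bounds.

### A.3 Lower bounds for the ordinary bias and the variance

**Lemma 3.** *Let $t_2$ be any real number.*

*(i) If $t_1\ge C_0\Delta_1$, then $R(t)\gtrsim t_1\wedge1$.*

*(ii) In the square case, if $t_1\ge-0.9\Delta$, then $R(t)\ge n^{-1/2-o(1)}$.*

*Proof.* Take $f(u,v)=h\phi(u)$. Here $\phi$ is a fixed Lipschitz function into $[0,1]$ that equals $0$ on one third of the cube and $1$ on another third.

Write the noise being averaged as $\bar\epsilon_i+\tilde\epsilon_{i,j}$, where $\bar\epsilon_i$ is its row mean. Changing the sign of the whole matrix $\tilde\epsilon$ preserves the joint law. It also preserves all estimated row and column distances. So the contribution of $\tilde\epsilon$ to $\widehat\theta_{i,j}$ is orthogonal in $L_2$ to the rest of the error. If $\pi_i$ is the fraction of $\mathcal N_1(i)$ on which $\phi=1$, it follows that
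$$
\mathbb E(\widehat\theta_{i,j}-\theta_{i,j})^2\ge\mathbb E\Big[\mathbf 1\{\phi(u_i)=0\}\big(h\pi_i-\max_{i'}|\bar\epsilon_{i'}|\big)_+^2\Big].
$$
The maximum is $O(\sqrt{\ell/m})$ with probability tending to one.

For (i), take $h=c\sqrt{t_1\wedge1}$. By (4) all rows are neighbors, so $\pi_i\ge1/4$ with probability tending to one.

For (ii), part (i) lets us assume $t_1\le C_0\Delta$. Take $h=n^{-1/4}$, so that $\widehat D_1^2=Z+o(\Delta)$ on $\mathcal E$. Put $x=(-t_1/\Delta)_+\le0.9$. By Lemma 2 and Chernoff's bound, the number of neighbors and the number with $\phi=1$ are both $n^{1-x^2+o(1)}$, with probability tending to one. Thus $\pi_i\ge n^{-o(1)}$. ∎

The remaining bounds use one construction. Fix a tolerance $\gamma\in(0,1/10]$.

**Definition.** A *trap* of $f$, with radii $r_1,r_2$, height $H$ and slack $K\ge1$, consists of a number $b$ and sets $\mathcal L_k,\mathcal H_k\subset\mathcal S_k\subset[0,1]^{d_k}$ with the following properties.

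- **(T0)** $|\mathcal L_k|\ge1/K$. Also $f=b$ on $\mathcal L_1\times\mathcal L_2$, $f=b+H$ on $\mathcal H_1\times\mathcal H_2$, and $f\ge b$ on $\mathcal S_1\times\mathcal S_2$.

For $k=1,2$ and every $u\in\mathcal L_k$:

- **(T1)** $|\{u'\in\mathcal H_k:D_k^2(u,u')\le(1+\gamma)r_k^2\}|\ge\rho_k:=r_{3-k}^2/(KH^2)$.
- **(T2)** $|\{u'\notin\mathcal H_k:D_k^2(u,u')<(2-\gamma)r_k^2\}|\le Kr_k^{s_k}$.
- **(T3)** $D_k^2(u,u')\ge1/K$ for all $u'\notin\mathcal S_k$.

**Lemma 4.** *There is a constant $K_0=K_0(\gamma)\geq 2$ such that the following hold.*

*(i) Suppose $K_0r_k\le H$ and $K_0H^{2+s_k}\le r_{3-k}^2$ for $k=1,2$. Then some $f\in\mathcal F$ has a trap with these radii, this height and slack $K_0$. The function vanishes on the boundary of its domain, and each $\mathcal S_k$ lies in the interior of its cube.*

*(ii) Suppose $r_1,r_2\le1/K_0$. Then there are $f\in\mathcal F$ and sets $\mathcal L_k$ of measure at least $1/K_0$ for which (T2) holds with $\mathcal H_k=\emptyset$ and $K=K_0$.*

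*Proof.* The conditions in (i) imply $H\le1$ and $r_k\le1/K_0$.

In either latent space, let $B_\delta$ be the cube of radius $\delta$ about $x_0=(1/4,\dots,1/4)$, and put
$$\beta_\delta(u)=\min\{1,(2-\|u-x_0\|/\delta)_+\}.$$
This function equals $1$ on $B_\delta$ and vanishes outside $B_{2\delta}$. Let $w=1/20$. In each space, fix a smooth $\chi$ supported in $[0.6,0.9]^{d_k}$ with $\int\chi^2=2$. Its support is disjoint from $B_{4w}$.

For a small constant $\kappa>0$, define $\omega_k$ and $\delta_k$ by
$$\omega_k=(\kappa/r_k)^{1/\lambda},\qquad(8\delta_k)^{d_k}=\frac{\gamma\, r_{3-k}^2}{2H^2}.$$
If $K_0$ is large, the hypotheses give $\delta_k\le w/8$ and $r_k\le H\le\kappa\delta_k^\lambda$. With superscripts denoting coordinates, put
$$
\psi_u(v)=\chi(v)\cos\Big(\omega_1\sum_{q=1}^{d_1}u^{(q)}(v^{(1)})^q\Big),\qquad g_1(u,v)=r_1\big(\beta_{2w}(u)-\beta_{\delta_1}(u)\big)\psi_u(v).
$$
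Define $g_2$ by exchanging the two sides, and set
$$
f(u,v)=-\kappa\beta_w(u)\beta_w(v)+H\beta_{2\delta_1}(u)\beta_{2\delta_2}(v)+g_1(u,v)+g_2(u,v).\tag{6}
$$
A function bounded by $a$ with Lipschitz constant $a/\delta$ has Hölder constant at most $2a\delta^{-\lambda}$. So each term of (6) has sup norm and Hölder constant $O(\kappa)$. Thus $f\in\mathcal F$ when $\kappa$ is small.

We use van der Corput's estimate for polynomial phases (Stein, 1993, Chapter VIII):
$$\Big|\int\chi^2(v)\exp\Big(\mathrm i\sum_{q=1}^{d_1}y_q(v^{(1)})^q\Big)dv\Big|\le C\|y\|^{-1/d_1}.$$
Expanding $\langle\psi_u,\psi_{u'}\rangle$ produces the frequencies $y=\omega_1(u\pm u')$, and $\|u+u'\|\ge0.1$ on $B_{2w}$. Hence, for large $K_0$ and $u,u'\in B_{2w}$,
$$
\big|\|\psi_u\|_2^2-1\big|\le\gamma/4,\qquad |\langle\psi_u,\psi_{u'}\rangle|\le\gamma/4\quad\text{if }\ \omega_1\|u-u'\|\ge C_\gamma.\tag{7}
$$

Take $\mathcal L_k=B_w\setminus B_{w/2}$, $\mathcal H_k=B_{2\delta_k}$, $\mathcal S_k=B_{2w}$ and $b=-\kappa$. Both $g_k$ vanish on $\mathcal S_1\times\mathcal S_2$, which gives (T0). For $u\in\mathcal L_1$ we have $f(u,\cdot)=-\kappa\beta_w+r_1\psi_u$. We compare this with three kinds of rows.

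- If $u'\in B_{\delta_1}$, then $f(u',\cdot)=-\kappa\beta_w+H\beta_{2\delta_2}$. So $D_1^2\le(1+\gamma/4)r_1^2+H^2(8\delta_2)^{d_2}\le(1+\gamma)r_1^2$. Since $|B_{\delta_1}|\ge\rho_1$ for large $K_0$, this gives (T1).
- If $u'\notin\mathcal S_1$ and $v\in B_w$, then $f(u,v)=-\kappa$ and $|f(u',v)|=|g_2(u',v)|\le\kappa/2$. So $D_1^2\ge\kappa^2(2w)^{d_2}/4\ge1/K_0\ge2r_1^2$. This gives (T3).
- If $u'\in\mathcal S_1\setminus\mathcal H_1$, then $f(u',\cdot)=r_1\psi_{u'}$ on the support of $\chi$. By (7), $D_1^2\ge(2-\gamma)r_1^2$ unless $u'$ lies in a cube about $u$ of measure $O(r_1^{s_1})$. Together with the previous case, this gives (T2).

The columns are symmetric, which proves (i). For (ii), delete the $H$ term of (6) and the terms $\beta_{\delta_k}$ in $g_k$. The last two cases then apply with $\mathcal H_k=\emptyset$. ∎

**Lemma 5.** *For all real thresholds, $R(t)\gtrsim1/(\nu_1\nu_2)$, where $\nu_k$ is evaluated at $\bar t_k$. In the square case, $\nu_k$ may be replaced by $1$ if $t_k\le-x\Delta$ for a fixed $x>0$ with $x^2>(1-s/4)_+$.*

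*Proof.* By Lemma 3(i) we may assume $\bar t_k\le K_0^{-2}$. Take $f$ from Lemma 4(ii) with $\gamma=1/10$ and $r_k^2=\bar t_k$. Condition on $u_i\in\mathcal L_1$ and $v_j\in\mathcal L_2$, an event of constant probability.

Let $I=\{i':D_1^2(u_i,u_{i'})<1.9\,r_1^2\}$, and define $J$ likewise. These sets depend only on the factors. By (T2) and Markov's inequality, $|I||J|\le C\nu_1\nu_2$ with probability at least $0.9$. By (4), $\mathcal N_1(i)\subset I$ and $\mathcal N_2(j)\subset J$ with probability tending to one.

Suppose $t_1\le-x\Delta$ as in the statement. On $\mathcal E$, any neighbor other than $i$ lies in $I$ and has $Z_{i,i'}\le-(x-o(1))\Delta$. For typical $i$, Lemma 2 bounds the expected number of such rows by $n^{1-s/4-x^2+o(1)}\to0$. So in this case we may take $I=\{i\}$ instead. The same applies to $J$.

Let $\widetilde\theta$ be the average over $(\mathcal N_1(i)\cap I)\times(\mathcal N_2(j)\cap J)$. It equals $\widehat\theta_{i,j}$ with probability tending to one. Add a constant to the averaged noise on $I\times J$. This changes no estimated distance between two rows of $I$ or between two columns of $J$, so it adds the same constant to $\widetilde\theta$.

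Given the factors, $\widetilde\theta$ is therefore the sum of the Gaussian noise mean over $I\times J$ and an independent variable. Hence $|\widetilde\theta-\theta_{i,j}|\ge\sigma/(2\sqrt{|I||J|})$ with probability at least $1/2$. The three events intersect with probability at least $1/3$, which proves the bound. ∎

### A.4 The lower bound from hubs

Call a triple $(a,x,z)$ *admissible* if $a>0$, $0\le x<z$ and
$$
z^2<\tfrac12,\qquad a+z^2<(2z-x)^2,\qquad a+z^2<\tfrac s4+x^2.\tag{8}
$$
A threshold $t_k$ *suits* side $k$ of a trap if one of the following holds.

- **(S1)** $t_k\ge C_0\Delta_k$ and $1.3\,r_k^2\le t_k\le1.7\,r_k^2$.
- **(S2)** We are in the square case, $t_k\le C_0\Delta$, $H^2\le n^{a-1/2+\gamma}$, $|t_k+z\Delta-r_k^2|\le\gamma\Delta$ and $|(-t_k/\Delta)_+-x|\le\gamma$.

In (S2), an admissible triple is fixed for each side, and $\gamma$ is small enough in terms of these triples and $C_0$. Theorem 1 needs only (S1).

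**Lemma 6.** *Let $f\in\mathcal F$ have a trap with $K\le\ell^{C}$ and $H\le1$. Suppose that for $k=1,2$,*
$$r_k^2\gtrsim\Delta_k,\qquad r_k\le H/(10K^2),\qquad H^{2+s_k}\le r_{3-k}^2.$$
*With probability at least $1-e^{-c\sqrt{\log n}}$, simultaneously for all $t$ that suit both sides, $\mathrm{MSE}\ge H^2/(100K^2)$.*

*Proof.* Call row $i$ a leaf if $u_i\in\mathcal L_1$. Call a leaf *captured* if all its neighbors have factors in $\mathcal S_1$, at least half have factors in $\mathcal H_1$, and $H^2|\mathcal N_1(i)|\ge\ell^2$. If row $i$ and column $j$ are both captured, then (T0) and (3) give, on $\mathcal E$,
$$\widehat\theta_{i,j}-\theta_{i,j}\ge H/4-CH/\sqrt\ell\ge H/5.\tag{9}$$

We show that on $\mathcal E$ a leaf is captured at all suitable thresholds, outside an event of probability $e^{-c\sqrt{\log n}}$ given $u_i$. The condition on $\mathcal S_1$ follows from (4) and (T3), because $1.1\bar t_1<1/K$. For the other two conditions, note that
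$$n\rho_1\ge nH^2\rho_1=nr_2^2/K\ge n^{1/2-o(1)}.\tag{10}$$

*Case (S1).* By (4), all rows in the set of (T1) are neighbors, and every neighbor outside $\mathcal H_1$ lies in the set of (T2). Since $s_1\ge1$, the second set has measure at most $Kr_1^{s_1}\le H^{s_1}/(10K)\le\rho_1/10$. Chernoff's bound gives at least $n\rho_1/2$ rows in the first set, and at most $1+n\rho_1/4$ in the second. By (10), the leaf is captured.

*Case (S2).* Here $r_1^2=O(\Delta)$ and $\rho_1\ge n^{-a-\gamma-o(1)}$. By (2), the following hold on $\mathcal E$ for all suitable thresholds, with $C$ independent of $\gamma$.

- A row in the set of (T1) is a neighbor if $Z_{i,i'}\le-(z+C\gamma)\Delta$.
- A row with $D_1^2\ge(2-\gamma)r_1^2$ is a neighbor only if $Z_{i,i'}\le-(2z-x-C\gamma)\Delta$. This uses $t_1-2r_1^2\le-t_1-2(z-\gamma)\Delta$.
- If $x>2\gamma$, a row $i'\neq i$ in the set of (T2) is a neighbor only if $Z_{i,i'}\le-(x-2\gamma)\Delta$. If $x\le2\gamma$, we simply count all rows in that set.

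For typical $i$, Lemma 2 shows that the first count has mean at least $n^{1-a-z^2-O(\gamma)}$. The other two have means at most $n^{1-(2z-x)^2+O(\gamma)}$ and $n^{1-s/4-x^2+O(\gamma)}$. By (8), for small $\gamma$ the first mean exceeds the other two by a power of $n$. By (10), the first mean times $H^2$ is at least $n^{1/2-z^2-O(\gamma)}$, which is also a positive power of $n$. Chernoff's bound for the first count and Markov's inequality for the others show that the leaf is captured, outside an event of probability $n^{-c}$.

Finally, Chernoff's bound gives at least $3n/(4K)$ leaves. By Markov's inequality, at most $n/(4K)$ of them are exceptional, outside an event of probability $4Ke^{-c\sqrt{\log n}}$. The same holds for columns. So (9) holds for a fraction $1/(4K^2)$ of the entries. ∎

We can now finish the proof of Theorem 1. Lemmas 3 and 5 give $R(t)\gtrsim t_1+t_2+1/(\nu_1\nu_2)$. Take $\gamma=1/10$, $r_k^2=2t_k/3$ and
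$$H=\min_k\,(r_{3-k}^2/K_0)^{1/(2+s_k)}.$$
Then $H^2$ has the order of the last term of $\mathbb B(t)$. If $\max_k r_k\le H/(10K_0^2)$, Lemmas 4(i) and 6 give $R(t)\gtrsim H^2$. Otherwise $H^2\lesssim t_1+t_2$. ∎

## Appendix B. Proof of Theorem 2

**Upper bounds.** For (a), apply Theorem 1 with $t_1=\Delta^{2/(2+s)}$ and $t_2=C_0\Delta$. Then $\mathbb B(t)\asymp\Delta^{2/(2+s)}$ and $\nu_1\ge n\Delta$, so the variance is of smaller order.

For (b), take $t_1=\max\{C_0\Delta,n^{-2/(2+s)}\}$ and $t_2<-2\sigma^2$. Section A.2, with $Q$ the identity, gives $R(t)\lesssim t_1+\ell^2/\nu_1$. This is the stated rate.

**Lower bound in (a).** Put $a=s/(4+2s)$ and $x=0$, and take $z^2$ slightly larger than $a/3$. This triple is admissible, because $a<1/2$ and $4a/3\le2s/9<s/4$. Given $t\in[0,\infty)^2$, set
$$
r_k^2=\begin{cases}2t_k/3&\text{if }t_k\ge C_0\Delta,\\ t_k+z\Delta&\text{otherwise,}\end{cases}\tag{11}
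$$
and $H=(z\Delta/K_0)^{1/(2+s)}$. Then $r_k^2\ge z\Delta$ and $H^2=n^{a-1/2+o(1)}$.

If $\max_kr_k\le H/(10K_0^2)$, Lemma 4(i) supplies a trap that both thresholds suit, and Lemma 6 gives $R(t)\gtrsim H^2$. Otherwise, since $H^2/\Delta\to\infty$, some $t_k\gtrsim H^2$, and Lemma 3(i) gives the same bound. Finally, $H^2\asymp(\log n/n)^{1/(2+s)}$.

**Lower bound in (b).** Take any sequence of thresholds. It suffices to prove the bound along subsequences on which $(-t_k/\Delta)_+\to x_k\in[0,\infty]$ for both $k$. Say that side $k$ is *off* if $x_k^2>(1-s/4)_+$, and *on* otherwise.

*Case 1: $s\le2$.* If both sides are off, Lemma 5 gives $R(t)\gtrsim1$. Otherwise some $x_k\le\sqrt{3/4}<0.9$, and Lemma 3(ii) gives $R(t)\ge n^{-1/2-o(1)}$.

In the remaining cases $s>2$. Put $H^2=n^{-2/(2+s)}$, so that $H^2/\Delta\to\infty$. By Lemma 3(i), we may assume $t_1,t_2\le cH^2$ for any fixed small $c$.

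*Case 2: $s>2$ and a side is off.* Say it is the column side. Lemma 5 gives $R(t)\gtrsim1/(1+nH^s)\asymp H^2$.

*Case 3: $s>2$ and both sides are on.* Put $a=\frac12-\frac2{2+s}$, and take $z_k^2$ slightly larger than $x_k^2+a$. The three conditions in (8) follow, in order, from
$$
\Big(1-\frac s4\Big)_+<\frac2{2+s},\qquad(2z_k-x_k)^2-z_k^2\ge z_k^2-x_k^2>a,\qquad 2a=\frac{s-2}{s+2}<\frac s4 .
$$
Define $r_k$ by (11), with $z_k$ in place of $z$. Since $z_k>x_k$, we have $r_k^2\gtrsim\Delta$, whereas $H^{2+s}=1/n$. Lemmas 4(i) and 6 apply and give $R(t)\gtrsim H^2$. ∎

## Appendix C. Proof of Theorem 3

Use the triple $(a,0,z)$ and the tolerance $\gamma$ from the proof of Theorem 2(a). Apply Lemma 4 with $L$ and $M$ both replaced by a small constant $\kappa_0$.

**Construction.** Fix a grid of radii $\{(1+\gamma')^{-q}:q\ge1\}$. Take $\gamma'$ so small that, for large $n$, every small $t_k\ge0$ has a grid radius with $r_k^2\asymp t_k+\Delta$ that satisfies the condition on $r_k$ in (S1) or (S2), as appropriate. This is possible because both windows for $r_k^2$ have relative width bounded below.

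Enumerate the pairs $(q_1,q_2)$ by $e=1,2,\dots$, with $e\le(q_1+q_2)^2$. Choose disjoint cubes $\Omega_0,\Omega_1,\ldots$ in $[0,1]^d$, where $\Omega_0$ has side $1/4$ and $\Omega_e$ has side $\tau_e=e^{-2}/10$. For the pair of radii numbered $e$, put
$$
H_e=(\min_kr_k^2/K_0)^{1/(2+s)},\qquad \tilde r_k=\tau_e^{-\lambda-d/2}r_k,\qquad\tilde H=\tau_e^{-\lambda}H_e .
$$
Then $K_0\tilde H^{2+s}=\min_k\tilde r_k^2$. If $K_0\max_k\tilde r_k\le\tilde H$, take the function of Lemma 4(i) for $(\tilde r_1,\tilde r_2,\tilde H)$. Rescale its domain to $\Omega_e\times\Omega_e$, multiply it by $\tau_e^\lambda$, and let this be $f_\star$ there.

On $\Omega_0\times\Omega_0$, let $f_\star(u,v)=-\kappa_0\zeta(u)\zeta(v)$. Here $\zeta$ is a Lipschitz function into $[0,1]$ that vanishes on the boundary of $\Omega_0$ and equals $1$ on a smaller cube $B$. Near $B$ it satisfies $1-\zeta(u)=e^{-1/\mathrm{dist}(u,B)}$.

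Set $f_\star=0$ elsewhere. The pieces have disjoint supports and Hölder constants $O(\kappa_0)$. So $f_\star\in\mathcal F$ for small $\kappa_0$, and $f_\star\ge-\kappa_0$ everywhere.

Within $\Omega_e$, the rescaling multiplies measures by $\tau_e^d$ and squared distances by $\tau_e^{2\lambda+d}$. A row outside $\Omega_e$ vanishes on the columns of $\Omega_e$, so it is at least as far from a leaf as a boundary point of $\Omega_e$ is. The bound in (T1) is unchanged, since $\tau_e^d\tilde r_k^2/\tilde H^2=r_k^2/H_e^2$. Hence each inserted piece is a trap of $f_\star$ with radii $r_1,r_2$, height $H_e$ and slack
$$K_e=K_0\,\tau_e^{-(2\lambda+d+ds/2)}.$$

**Small thresholds.** Let $t_*=\Delta^{2/(2+s)}(\log n)^{-C'}$, and suppose $0\le t_1,t_2\le t_*$. The associated grid radii satisfy $\Delta\lesssim r_k^2\lesssim t_*$. There are $O(\log^2n)$ such pairs. Each has $K_e\le(\log n)^{C}$ and $H_e^2\gtrsim\Delta^{2/(2+s)}$, with $C$ independent of $C'$.

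For large $C'$, it follows that $r_k\le H_e/(10K_e^2)$. In particular, the piece numbered $e$ was inserted. If some $t_k<C_0\Delta$, then $\min_kr_k^2\asymp\Delta$, so the condition on the height in (S2) holds. Lemma 6 and a union bound over the $O(\log^2 n)$ traps prove the theorem for all these thresholds.

**Large thresholds.** By symmetry, suppose $t_1>t_*$ and $t_2\ge0$. Put $h=\sqrt{t_*}/2$ and
$$U=\{u\in\Omega_0:\ h/2\le\kappa_0(1-\zeta(u))\le h\}.$$
The shape of $\zeta$ gives $|U|\gtrsim(\log n)^{-2}$. So, with probability tending to one, at least $cn/\log^2n$ rows have factors in $U$. By (4), they are all neighbors of every row with $u_i\in B$.

On these rows, $f_\star\ge-\kappa_0+h/2$ in every column. Hence, for $(u_i,v_j)\in B\times B$, the noiseless average exceeds $\theta_{i,j}=-\kappa_0$ by at least $ch/\log^2n$.

Columns with factors in $B$ have identical signals. By Lemma 2 with $z=0$, with probability tending to one at least half of them have $n^{1-o(1)}$ neighbors at threshold $0$, and hence at every $t_2\ge0$. For these rows and columns, (3) bounds the averaged noise by $n^{-1/2+o(1)}=o(h/\log^2n)$. Therefore $\mathrm{MSE}\gtrsim t_*/\log^4n$, simultaneously for all such thresholds. ∎

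## Appendix D. Proof of Theorem 4

**Lemma 7.** *Let $G$ be a symmetric $n\times n$ matrix with entries in $\{0,1\}$ and unit diagonal. A balancing of $G$ can be computed in $O(n^2\log n)$ operations. If the vertices can be covered by $N$ cliques, then every balancing satisfies $\|P\|_F^2\le4N$.*

*Proof.* Consider the usual potential for matrix scaling,
$$\Phi(y)=\frac12\sum_{i,i'}G_{i,i'}e^{y_i+y_{i'}}-\sum_iy_i.$$
It is nonnegative because $G_{i,i}=1$, and it is $O(n\log n)$ at $y_i\equiv-\frac12\log n$. Its $i$th partial derivative is the $i$th row sum of $P$ minus one.

Start from that point. If a row sum is below $1/2$, raise $y_i$ by $1/8$. If it is above $2$, lower $y_i$ by $1/8$. During such a step the row sum changes by a factor of at most $e^{1/4}$, so $\Phi$ falls by at least $0.04$. The process stops after $O(n\log n)$ steps, each of cost $O(n)$.

For the second claim, write $w_i=e^{y_i}$. Since $2w_i^2w_{i'}^2\le w_i^3w_{i'}+w_iw_{i'}^3$,
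$$
\|P\|_F^2\le\sum_iw_i^2\sum_{i'}G_{i,i'}w_iw_{i'}\le2\sum_iw_i^2 .
$$
In a clique $S$, let $i^*$ maximize $w_i$. Then $\sum_{i\in S}w_i^2\le\sum_{i\in S}w_{i^*}w_i\le2$, because the middle sum is part of row $i^*$ of $P$. Summing over the cliques proves the claim. ∎

Fix one block $I\times J$.

**Distances.** Let $i\ne i'$ lie in $I$, and put $D=D_1(u_i,u_{i'})$. By Hoeffding's inequality, the averages of $(\theta_{i,j}-\theta_{i',j})^2$ over $J$ and over $J^c$ are both within $C\Delta_1$ of $D^2$.

Given the factors, the variables $A_{i,j}A_{i',j}[(X_{i,j}-X_{i',j})^2-2\sigma^2]$ are independent and sub-exponential, with means $p_{i,j}p_{i',j}(\theta_{i,j}-\theta_{i',j})^2$. By Bernstein's inequality, their average over $J^c$ lies in $[p^2D^2-C\Delta_1,\,D^2+C\Delta_1]$. The average of $A_{i,j}A_{i',j}$ lies in $[p^2/2,1]$. These statements hold for all pairs with probability at least $1-(nm)^{-2}$, and they give
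$$
\frac1{|J|}\sum_{j\in J}(\theta_{i,j}-\theta_{i',j})^2\le C\big(\widehat D_1^2(i,i')_++\Delta_1\big),\qquad\widehat D_1^2(i,i')\le C(D^2+\Delta_1).\tag{12}
$$

Condition on the factors and on all data outside $I\times J$. This fixes $P$ and $Q$. Given also the indicators in the block, each estimate is either zero or a fixed convex combination of entries. Its mean squared error is then at most $4M^2+\sigma^2$. So the failure of (12), or of its column analogue, contributes $O((nm)^{-2})$. Assume from now on that both hold.

**Risk of the selected weights.** Let $W_{i,j}$ be the denominator in Step 4, and put $V_{i,j}=\|P_{i,\cdot}\|_2^2\|Q_{j,\cdot}\|_2^2$. Then $\mathbb EW_{i,j}\ge p/4$ and $\mathrm{Var}\,W_{i,j}\le V_{i,j}$. By Chebyshev's inequality, $\mathbb P(W_{i,j}<p/8)\le64V_{i,j}/p^2$. On the complementary event, apply Jensen's inequality to the signal and compute the variance of the noise. This gives
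$$
\mathbb E(\widehat\theta_{i,j}-\theta_{i,j})^2\le\frac8p\sum_{i',j'}P_{i,i'}Q_{j,j'}(\theta_{i',j'}-\theta_{i,j})^2+CV_{i,j}.
$$
Bound the square by $2(\theta_{i',j'}-\theta_{i',j})^2+2(\theta_{i',j}-\theta_{i,j})^2$, and sum over the block. Since $P$ is symmetric, its *column* sums are at most $2$. This is the property that uniform weights lack. With (12), it gives
$$
\sum_{i,i',j,j'}P_{i,i'}Q_{j,j'}(\theta_{i',j'}-\theta_{i',j})^2\le2\sum_{j,j'}Q_{j,j'}\sum_{i'\in I}(\theta_{i',j'}-\theta_{i',j})^2\lesssim nm\,(t_2+\Delta_2).
$$
The other term is $O(nm(t_1+\Delta_1))$ in the same way. The conditional risk on the block is therefore at most a constant times
$$
t_1+t_2+\frac{\|P\|_F^2\|Q\|_F^2}{nm}+\Delta_1+\Delta_2 .\tag{13}
$$

**Comparison with other thresholds.** Step 3 minimizes (13) over the grid. Fix any $t_1',t_2'>0$. If $C(t_k'+\Delta_k)>1$ for some $k$, the claimed bound is trivial. Otherwise the grid contains a value between $C(t_k'+\Delta_k)$ and twice that number.

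By (12), at this value the rows in any set of squared $D_1$-diameter at most $t_1'$ form a clique. Singletons are cliques too. So Lemma 7 bounds the squared Frobenius norm of the balancing by $4(\mathcal C_1(t_1')\wedge n)$, and likewise for the columns. Inserting these bounds in (13) and averaging over the four blocks proves the first claim.

For $f\in\mathcal F$ and $t\le1$, we have $\mathcal C_k(t)\lesssim t^{-s_k/2}$. The choice $t_1'=t_2'=(nm)^{-2/(2+s_1+s_2)}$ gives the second claim. ∎
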